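# THE NUMBER OF OPEN-LOOP CONTROLS NEEDED TO APPROXIMATE THE VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a finite horizon control problem in $R^n$ with bounded data, Lipschitz in time and state. We show that $O(\varepsilon^{-n-1/2})$ open-loop controls can be fixed in advance so that the best of them is $\varepsilon$-optimal in the mean over all initial times and all initial states in a cube. With an extra factor $\log(1/\varepsilon)$ the approximation is uniform. The exponent $n+\frac12$ cannot be lowered. For the system $dx/dt=u$ with quadratic control cost and $C^{1,\alpha}$ payoffs, the exact worst-case exponent is $\frac{n}{1+\alpha}+\frac{1-\alpha}{3+\alpha}$.

The value function $V$ of an optimal control problem is the upper envelope of the payoffs $w^u$ of the open-loop controls $u$, each regarded as a function of the initial time and state. Barron and Jensen [2] derived the Pontryagin principle from one member of this family. If $u$ is optimal for some initial point, then $w^u$ touches $V$ from below along the whole optimal trajectory, and so serves there as a test function for Bellman's equation. We ask how many members of the family are needed to recover $V$ to within $\varepsilon$. In other words, how long must a list of controls be if it is to contain an $\varepsilon$-optimal one for every starting time and every starting state in a cube of $R^n$?

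For Lipschitz data, $O(\varepsilon^{-n})$ controls suffice for one starting time, and a grid in space-time gives $O(\varepsilon^{-n-1})$ for all of them. Since each $w^u$ can touch $V$ along an entire trajectory, one might hope that the starting time costs nothing. We prove that it costs half a dimension: for data Lipschitz in time and state, the worst-case exponent is $n+\frac12$ (Theorems 3 and 8). No convexity or controllability is assumed.

We also find the exponent when $dx/dt=u$, the control cost is quadratic, and the payoffs are $C^{1,\alpha}$ in the state (Theorems 6 and 8). It falls from $n+\frac13$ at $\alpha=0$ to $n/2$ at $\alpha=1$, where the starting time is indeed free. Smoothness alone does not have this effect. There are problems with uniformly $C^{1,1}$ data which require $c\,\varepsilon^{-n/2-1/3}$ controls.

The closest earlier results belong to the max-plus approximation theory of Fleming and McEneaney [5] and Akian, Gaubert, and Lakhoua [1]. In particular, Gaubert, McEneaney, and Qu [6] obtained the sharp order $\varepsilon^{-n/2}$ for the number of paraboloids whose maximum approximates a $C^2$ value function at one instant. Stored lists of trajectories are used in robotics [9], and Colonius and Kawan [4] count the open-loop controls needed to keep a system in a given set. For the present question, with general Lipschitz data, we know of no earlier improvement on the grid bound.

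Our proofs borrow three ideas. Lemma 2 is a version of the area estimate along optimal rays, for which see Bianchini and Gloyer [3]. Hitting many sets with one random sample is a standard device; see Haussler and Welzl [7]. The comparison of nearby optimal curves in §3 is an approximate form of the Lipschitz graph property of Mather [8].

**1. Preliminaries.** We normalize the horizon to $1$. A control is a measurable function $u:[0,1]\to U$, where $U$ is a compact subset of a Euclidean space. Given an initial point $(t,y)$, let $x(\cdot)$ solve

$$dx/dr=f(r,x(r),u(r))\quad (t<r\le 1),\qquad x(t)=y,\tag{1.1}$$

and set

$$w^u(t,y)=g(x(1))+\int_t^1 h(r,x(r),u(r))\,dr,\qquad V=\sup_u w^u .\tag{1.2}$$

The control is *$\varepsilon$-optimal* at $(t,y)$ if $w^u(t,y)\ge V(t,y)-\varepsilon$. We shall assume one of the following conditions, in which $0\le\alpha\le1$.

- **(L)** The functions $f,h,g$ are continuous and bounded by $M$. For each value of the control they are Lipschitz in $(t,x)$ with constant $M$.
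- **(Q$_\alpha$)** $f=u$, $U=\{u\in R^n:|u|\le 2M\}$, and $h=k(t,x)-\frac12|u|^2$. The functions $k,k_x,g,g_x$ are continuous and bounded by $M$, and $k_x,g_x$ are $\alpha$-Hölder in $x$ with constant $M$.

Unlike the hypothesis of [2], condition (L) requires no differentiability, but it does require Lipschitz dependence on time.

Under either condition, Gronwall's inequality shows that all the $w^u$, and hence $V$, have a common Lipschitz constant $L_0=L_0(M)$ on $[0,1]\times R^n$. The letters $C,c$ denote positive constants depending only on $n$, $M$, and on $\alpha$ and $q$ where these occur. Lebesgue measure is written $|\cdot|$.

DEFINITION. Let $\Omega=[0,1]\times[0,1]^n$. For $1\le q\le\infty$, the error of the best list of $N$ controls is

$$e_q(N)=\inf_{u_1,\dots,u_N}\Big\|V-\max_{i\le N}w^{u_i}\Big\|_{L^q(\Omega)} .$$

It is nonincreasing in $N$ and nondecreasing in $q$.

Here is a formal count which predicts the answer under (L). It is not used in the proofs. An optimal control is $O(\varepsilon)$-optimal in a tube of radius $\varepsilon$ about its trajectory, so $\varepsilon^{-n}$ tubes would fill $\Omega$ if they stayed apart. But optimal trajectories may merge. If they do so in time $\tau$, a fresh supply of tubes is needed $1/\tau$ times. Such a merger displaces the state by $O(\tau)$, so postponing it by $\tau$ should forfeit only $O(\tau^2)$ in payoff. Mergers faster than $\tau=\sqrt\varepsilon$ should therefore be avoidable, which leaves $\varepsilon^{-n-1/2}$ tubes.

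**2. The upper bound for Lipschitz data.** Assume (L). Fix an integer $K\ge2$ and put

$$\tau=1/K,\qquad \varepsilon=\tau^2,\qquad \sigma=\tau/2 .$$

The slab $[1-\tau,1]\times[0,1]^n$ consists of $K^{2n+1}$ cubes of side $\varepsilon$. For each of them we take a control which is $\varepsilon$-optimal at the center, and hence $C\varepsilon$-optimal on the cube.

The rest of $\Omega$ consists of fewer than $K^{n+1}$ cells

$$Z=[b-2\tau,\,b-\tau]\times Q,$$

where $b\in\{2\tau,3\tau,\dots,1\}$ and $Q$ is a cube of side $\tau$. We will serve each cell with about $K^n$ controls. Fix a cell, and let $x_0$ be the center of $Q$.

We first freeze and regularize the problem. Let $E\subset R^n\times R$ be the convex hull of $\{(f,h)(b,x_0,u):u\in U\}$, and let $\omega$ be a smooth even probability density supported in the ball of radius $\varepsilon$. Define

$$H_0(p)=\max_{(v,l)\in E}(p\cdot v+l),\qquad H=H_0*\omega+\tfrac{\varepsilon}{2}|p|^2,\qquad \phi=V(b,\cdot)*\omega .$$

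Then $H\ge H_0$ and $D^2H\ge\varepsilon I$, and the Legendre transform $\Lambda$ of $H$ is smooth, strictly convex, and superlinear. Also $|\nabla\phi|\le L_0$ and $|\phi-V(b,\cdot)|\le L_0\varepsilon$. For $s>0$ put

$$W(s,x)=\max_{y\in R^n}\Big\{\phi(y)-s\Lambda\Big(\frac{y-x}{s}\Big)\Big\}.\tag{2.1}$$

By the first order condition, a maximizer $y$ satisfies $x=X_s(y)$, where

$$X_s(y)=y-s\,v(y),\qquad v(y)=\nabla H(\nabla\phi(y)),\qquad |v(y)|\le M+L_0 .$$

Let $B$ be the closed ball with center $x_0$ and radius $(\sqrt n+1+2M+2L_0)\tau$.

PROPOSITION 1. (i) *If $x\in B$ and $0<s\le2\tau$, then $V(b-s,x)\le W(s,x)+C\varepsilon$.*

(ii) *If $X_\sigma(y)\in B$, there is one control $u$ such that*

$$w^u(b-s,X_s(y))\ge\phi(y)-s\Lambda(v(y))-C\varepsilon\qquad\text{for all }0\le s\le2\tau .$$

PROOF. All the trajectories involved stay within $C\tau$ of $x_0$ until time $b$. Along them $(f,h)$ differs from $(f,h)(b,x_0,u(r))$ by at most $C\tau$. Freezing the data on $[b-s,b]$ therefore changes the endpoint and the running payoff by at most $C\varepsilon$.

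(i) For any control $u$, the mean $(v,l)$ of the frozen data over $[b-s,b]$ lies in $E$. Since $p\cdot v+l\le H(p)$ for all $p$, we have $l\le-\Lambda(v)$. Hence

$$w^u(b-s,x)\le sl+V(b,x+sv)+C\varepsilon\le W(s,x)+C\varepsilon .$$

(ii) Let $p=\nabla\phi(y)$. Wherever $H_0$ is differentiable,

$$\big(\nabla H_0(p'),\,H_0(p')-p'\cdot\nabla H_0(p')\big)\in E .$$

Averaging against $\omega(p-p')\,dp'$ gives a point $(\bar v,\bar l)\in E$ within $C\varepsilon$ of

$$\big(\nabla H(p),\,H(p)-p\cdot\nabla H(p)\big)=\big(v(y),-\Lambda(v(y))\big).$$

Write $(\bar v,\bar l)$ as a convex combination of finitely many points $(f,h)(b,x_0,a_j)$, $a_j\in U$. Before time $b$, let $u$ have period $\varepsilon$ and take the value $a_j$ for the corresponding fraction of each period. After time $b$, let $u$ be $\varepsilon$-optimal at $(b,y)$.

For every $s\le 2\tau$, the integral of the frozen data over $[b-s,b]$ is $s(\bar v,\bar l)+O(\varepsilon)$. Thus the trajectory from $(b-s,X_s(y))$ is within $C\varepsilon$ of $y$ at time $b$, and has earned at least $-s\Lambda(v(y))-C\varepsilon$. The Lipschitz continuity of $w^u(b,\cdot)$ finishes the proof. $\square$

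Let $Y_s$ be the closed set of those $y$ which attain the maximum defining $W(s,X_s(y))$. The next lemma says that optimal rays of the frozen problem cannot lose much volume between the times $b-s$ and $b-\sigma$. Its constant does not depend on the regularization.

LEMMA 2. *Let $\tau\le s\le2\tau$. Then $X_s(Y_s)=R^n$, and each $y\in Y_s$ is the only maximizer for $W(\sigma,X_\sigma(y))$. For every compact $A\subset Y_s$,*

$$|X_s(A)|\le4^n\,|X_\sigma(A)| .$$

PROOF. The first assertion holds because the maximum in (2.1) is attained.

Let $y\in Y_s$, and put $x=X_s(y)$, $z=X_\sigma(y)$, $v=v(y)$. Then $z-x=(s-\sigma)v$. For $y'\ne y$, strict convexity of $\Lambda$ and the optimality of $y$ give

$$\phi(y')-\sigma\Lambda\Big(\frac{y'-z}{\sigma}\Big)<\phi(y')-s\Lambda\Big(\frac{y'-x}{s}\Big)+(s-\sigma)\Lambda(v)\le\phi(y)-\sigma\Lambda(v).$$

This is the second assertion. It implies that $X_\sigma$ is injective on $Y_s$.

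Let $G=D^2H(\nabla\phi(y))$, so that $D^2\Lambda(v)=G^{-1}$. The second order condition in (2.1) says that the eigenvalues $\mu_i$ of the symmetric matrix $G^{1/2}D^2\phi(y)G^{1/2}$ satisfy $\mu_i\le1/s$. Since $0\le4\sigma-s\le s$, it follows that

$$0\le1-s\mu_i\le4(1-\sigma\mu_i).$$

Now $DX_r(y)=I-rGD^2\phi(y)$ has determinant $\prod_i(1-r\mu_i)$. By the area formula and the injectivity of $X_\sigma$,

$$|X_s(A)|\le\int_A\det DX_s\le4^n\int_A\det DX_\sigma=4^n|X_\sigma(A)|.\qquad\square$$

The lemma controls volumes and says nothing about shapes, so we choose the rays at random. Let $\kappa$ be a positive integer, and take $\kappa K^n$ independent points $z_i$ uniformly distributed in $B$. Let $y_i$ be a maximizer for $W(\sigma,z_i)$, and let $u_i$ be the control which Proposition 1(ii) assigns to $y_i$. The error

$$\Delta=V-\max_i w^{u_i}$$

is nonnegative and $2L_0$-Lipschitz. Proposition 1(ii) with $s=0$ gives $\Delta(b,y_1)\le C\varepsilon$, so in any case

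$$\Delta\le C\tau=CK\varepsilon\quad\text{on }Z.\tag{2.2}$$

Fix $\zeta=(b-s,x)\in Z$. For $1\le j\le K$ let

$$A_j=\{y\in Y_s:|X_s(y)-x|\le j\varepsilon\}.$$

This set is compact, $X_s(A_j)$ is the full ball of radius $j\varepsilon$ about $x$, and both $X_s(A_j)$ and $X_\sigma(A_j)$ lie in $B$. By Lemma 2,

$$|X_\sigma(A_j)|\ge c\,(j/K)^n|B| .$$

Suppose that some $z_i$ lies in $X_\sigma(A_j)$. The uniqueness in Lemma 2 forces $y_i\in A_j$. At $x'=X_s(y_i)$ the two parts of Proposition 1 then give

$$w^{u_i}(b-s,x')\ge W(s,x')-C\varepsilon\ge V(b-s,x')-C\varepsilon ,$$

and hence $\Delta(\zeta)\le Cj\varepsilon$.

Let $J(\zeta)$ be the least $j$ for which $X_\sigma(A_j)$ contains a sample point, with $J(\zeta)=K$ if there is none. In view of (2.2),

$$\Delta(\zeta)\le C\varepsilon J(\zeta),\qquad \operatorname{Prob}\{J(\zeta)>j\}\le e^{-c\kappa j^n}\quad(j=1,2,\dots).\tag{2.3}$$

Divide $Z$ into $K^{n+1}$ cubes of side $\varepsilon$ and apply (2.3) at their centers.

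First take $\kappa=1$ and $q<\infty$. Each $J(\zeta)^q$ has expectation at most $C$, so for some sample the average of $J^q$ over the centers is at most $C$. For this sample, $\int_Z\Delta^q\le C\varepsilon^q|Z|$.

Next take $\kappa\le C\log K$ so large that $K^{n+1}e^{-c\kappa}<1$. For some sample $J=1$ at every center, and then $\Delta\le C\varepsilon$ throughout $Z$.

Collecting the controls of all the cells and of the last slab gives at most $(\kappa+1)K^{2n+1}$ controls. Given $N$, we take $K$ as large as possible; bounded values of $N$ are covered by the inequality $V-w^u\le4M$. The result is the following.

**THEOREM 3.** *Under condition* (L), *for all $N\ge2$,*

$$e_q(N)\le CN^{-2/(2n+1)}\quad(1\le q<\infty),\qquad e_\infty(N)\le C\Big(\frac{\log N}{N}\Big)^{2/(2n+1)}.\qquad\square$$

REMARK. The construction uses $V(b,\cdot)$. The theorem bounds the size of a representation of $V$, and makes no claim about the work needed to find it.

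**3. Quadratic cost of control.** Assume (Q$_\alpha$). For a curve $\gamma$ write

$$P_{t_1}^{t_2}(\gamma)=\int_{t_1}^{t_2}\big(k(r,\gamma)-\tfrac12|\dot\gamma|^2\big)\,dr .$$

By the direct method, $P_t^1(\gamma)+g(\gamma(1))$ has a maximizer among all $H^1$ curves from a given initial point. Every maximizer satisfies

$$\ddot\gamma=-k_x(r,\gamma),\qquad\dot\gamma(1)=g_x(\gamma(1)),\tag{3.1}$$

so $|\dot\gamma|\le2M$. Thus the constraint $u\in U$ does not affect $V$, and any Lipschitz curve may be used to estimate $V$ from below.

Let $0<\varepsilon<1$, and put

$$\rho=\varepsilon^{1/(1+\alpha)},\qquad s_0=\varepsilon^{(1-\alpha)/(1+\alpha)},\qquad\tau=\varepsilon^{(1-\alpha)/(3+\alpha)} .$$

For $s_0\le s\le\tau$, the length $\lambda=\sqrt{\varepsilon s}$ satisfies

$$\rho\le\lambda\le1,\qquad\lambda^2/s=\varepsilon,\qquad s\lambda^{1+\alpha}\le\varepsilon .\tag{3.2}$$

A *window* is a nondegenerate interval $I\subset[0,1]$, together with numbers $b$ and $s$, of one of two kinds:

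(a) $I\subset[b-2s,b-s]$, where $s_0\le s\le\tau$ and $b+s\le1$;

(b) $I\subset[1-2s,1]$, where $b=1$ and $s=s_0$.

The interval $[0,1]$ is covered by $C/\tau$ windows. Indeed, start with one of kind (b). If $[1-\theta,1]$ is already covered, with $2s_0\le\theta<1$, take $s=\min(\theta/2,\tau)$ and $b=1-\theta+s$. This increases $\theta$ by $s$. The process ends after at most $C(\log(\tau/s_0)+1/\tau)$ steps, and $s_0\ge\tau^3$.

LEMMA 4. *Fix a window, and let $\gamma$ be an optimal curve starting at a time in $I\setminus\{1\}$. If $|z|\le A\lambda$, then*

$$\big|V(b,\gamma(b)+z)-V(b,\gamma(b))-\dot\gamma(b)\cdot z\big|\le C_A\,\varepsilon ,$$

*where $C_A$ may also depend on $A$.*

PROOF. Let $[t_1,t_2]$ be an interval of length at most $2s$ on which $\gamma$ is defined. Suppose that $|\xi|\le A\lambda$ and $|\dot\xi|\le A\lambda/s$ there. Taylor's formula, (3.1), and (3.2) give

$$\Big|P_{t_1}^{t_2}(\gamma+\xi)-P_{t_1}^{t_2}(\gamma)+\big[\dot\gamma\cdot\xi\big]_{t_1}^{t_2}\Big|\le\int_{t_1}^{t_2}\big(\tfrac12|\dot\xi|^2+M|\xi|^{1+\alpha}\big)dr\le C_A\varepsilon .\tag{3.3}$$

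For a window of kind (a), first let $\xi$ pass linearly from $0$ to $z$ on $[b-s,b]$. Since $\gamma$ is optimal,

$$P_{b-s}^b(\gamma+\xi)+V(b,\gamma(b)+z)\le P_{b-s}^b(\gamma)+V(b,\gamma(b)),$$

and (3.3) gives the upper estimate. Next let $\xi$ pass linearly from $z$ to $0$ on $[b,b+s]$, and vanish afterwards. The curve $\gamma+\xi$ competes for $V(b,\gamma(b)+z)$, and (3.3) gives the lower estimate.

For a window of kind (b) we have $\lambda=\rho$, and the assertion is Taylor's formula for $g$. $\square$

LEMMA 5. *For each window there is a list of at most $C\rho^{-n}$ controls which contains a $C\varepsilon$-optimal one for every point of $I\times[0,1]^n$.*

PROOF. It is enough to treat a finite $\varepsilon$-net of initial points with $t<1$. Choose an optimal curve from each. Partition $R^n$ into cubes of diameter $\lambda$, and group the curves according to the cube which they occupy at time $b$. There are at most $C\lambda^{-n}$ groups.

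In one group, let $\gamma$ be a curve with the earliest starting time. Let $\gamma_1$ be any curve of the group, starting at $(t,x)$, and put $\xi=\gamma_1-\gamma$ on $[t,b]$. Then $|\xi(b)|\le\lambda$. Lemma 4, applied to both curves, gives two affine functions within $C\varepsilon$ of $V(b,\cdot)$ on the ball of radius $\lambda$ about $\gamma(b)$. Comparing their slopes, we find

$$|\dot\xi(b)|\le C\varepsilon/\lambda=C\lambda/s .$$

By (3.1), $|\ddot\xi|\le M|\xi|^\alpha$, and by (3.2), $s^2\lambda^\alpha\le\lambda$. Hence $\hat\xi(\theta)=\xi(b-s\theta)/\lambda$ satisfies $|\hat\xi''|\le M(1+|\hat\xi|)$ on an interval of length at most $2$, with bounded initial data. Gronwall's inequality yields

$$|\xi|\le C\lambda,\qquad|\dot\xi|\le C\lambda/s\qquad\text{on }[t,b].$$

Now use the control $\dot\gamma$ from $(t,x)$. It produces the curve $\gamma_1+\eta$, where $\eta(r)=\xi(t)-\xi(r)$, and reaches $y=\gamma(b)+\xi(t)$ at time $b$. Apply (3.3) and Lemma 4 to $\gamma_1$. Since $\eta(t)=0$ and the two terms $\dot\gamma_1(b)\cdot\eta(b)$ cancel,

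$$P_t^b(\gamma_1+\eta)+V(b,y)\ge P_t^b(\gamma_1)+V(b,\gamma_1(b))-C\varepsilon=V(t,x)-C\varepsilon .\tag{3.4}$$

The point $y$ lies in a ball of radius $C\lambda$ about $\gamma(b)$. Take a $\rho$-net $\{y_i\}$ of this ball, with at most $C(\lambda/\rho)^n$ points. Let $u_i$ agree with $\dot\gamma$ from the start of $\gamma$ until time $b$, and be optimal at $(b,y_i)$ afterwards.

The trajectories of a fixed control are translates of one another, so $w^{u_i}(b,\cdot)$ has an $\alpha$-Hölder gradient with constant $2M$. It is therefore within $C\varepsilon$ of an affine function on the ball of radius $\rho$ about $y_i$. By Lemma 4, so is $V(b,\cdot)$. The difference $\Delta_i=V(b,\cdot)-w^{u_i}(b,\cdot)$ vanishes at $y_i$, whence

$$\Delta_i(y_i+z)+\Delta_i(y_i-z)\le C\varepsilon\qquad(|z|\le\rho).$$

Both terms are nonnegative, so $\Delta_i(y)\le C\varepsilon$ for some $i$. By (3.4), this $u_i$ is $C\varepsilon$-optimal at $(t,x)$. We have used $C(\lambda/\rho)^n$ controls for each of $C\lambda^{-n}$ groups. $\square$

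Summing over the windows gives $C\rho^{-n}/\tau$ controls in all. This establishes our second upper bound.

**THEOREM 6.** *Under condition* (Q$_\alpha$), *for all $N\ge1$,*

$$e_\infty(N)\le CN^{-1/d_\alpha},\qquad d_\alpha=\frac{n}{1+\alpha}+\frac{1-\alpha}{3+\alpha}.\qquad\square$$

**4. The lower bounds.** In our examples the state must be brought quickly to a point of a fine lattice and held there. Let $\beta=1+\alpha$, let $1/\delta$ be an even integer, and put

$$\Psi(y)=\delta\Big(\sum_{i=1}^n\sin^2\frac{\pi y_i}{\delta}\Big)^{1/2}.$$

This function is $\pi$-Lipschitz, vanishes on $\delta\mathbb Z^n$, and satisfies $\Psi(y-y')\le\Psi(y)+\Psi(y')$. If $\alpha>0$, scaling shows that the $C^{1,\alpha}$ norm of $\Psi^\beta$ is bounded independently of $\delta$.

LEMMA 7. *Let $\theta(r)$ be $e^{-r}$ or $1/(1+r)$. Let $y_0:[0,1]\to R^n$ be continuous, and put $y_z=y_0+\theta z$ for $z\in R^n$. Let $S$ be the set of all points $(t,y_z(t))$ such that*

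$$0\le t\le\tfrac12,\qquad\Psi(y_z(t))\ge\delta/2,\qquad\int_t^1\Psi(y_z(r))^\beta\,dr\le\eta .$$

*There are $c_0,C_0>0$, depending only on $n$, such that $\eta\le(c_0\delta)^\beta$ implies*

$$|S|\le C_0\,\eta^{n/\beta}\cdot\eta\,\delta^{-\beta}.$$

PROOF. The function $F(a)=\int_{1/2}^1|\sin(a\theta(r))|\,dr$ is continuous and positive for $a>0$. The quotient $F(a)/a$ has a positive limit at $0$, and $F(a)\to1/\pi$ at infinity. Hence $F(a)\ge c\min(a,1)$. Using the largest coordinate of $z$, we obtain

$$\int_{1/2}^1\Psi(\theta(r)z)\,dr\ge c_1\min(|z|,\delta),\qquad c_1=c_1(n)>0 .$$

If $z$ and $z'$ both contribute points to $S$, then Hölder's inequality gives

$$\int_{1/2}^1\Psi(\theta(r)(z-z'))\,dr\le\int_{1/2}^1\big(\Psi(y_z)+\Psi(y_{z'})\big)dr\le2\eta^{1/\beta}.$$

With $c_0=c_1/(8\pi)$ it follows that

$$|z-z'|\le2\eta^{1/\beta}/c_1\le\delta/(4\pi).\tag{4.1}$$

In particular the closed set $S$ is compact. If it is not empty, choose a point of $S$ with least time $t_0$, and let $z_0$ be its parameter. By (4.1), every $(t,y)\in S$ satisfies

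$$|y-y_{z_0}(t)|\le2\eta^{1/\beta}/c_1,\qquad\Psi(y_{z_0}(t))\ge\delta/4 .$$

By Chebyshev's inequality, the second condition holds on a set of times in $[t_0,1]$ of measure at most $\eta(4/\delta)^\beta$. The first bounds the measure of each time slice of $S$. $\square$

*First example.* Let $R_0=\sqrt n+1$, and take

$$U=\{|u|\le R_0\},\qquad f(x,u)=u-x,\qquad h=-\Psi(x)^\beta,\qquad g=0 .\tag{4.2}$$

The ball $|x|\le R_0$ is invariant, and we cut $f$ off smoothly outside it. Put $\varepsilon=\delta^{2+\alpha}$. From any point of $\Omega$ one can move at unit speed to a nearest lattice point and stay there. Hence $V\ge-C\varepsilon$ on $\Omega$, and an $\varepsilon$-optimal trajectory satisfies

$$\int_t^1\Psi(x(r))^\beta\,dr\le\eta:=C\varepsilon .$$

The trajectories of one control have the form $y_0+e^{-r}z$, so Lemma 7 applies for small $\delta$. The set of $(t,x)\in\Omega$ with $t\le\frac12$ and $\Psi(x)\ge\delta/2$ has measure at least $\frac13$. One control is $\varepsilon$-optimal on a part of it of measure at most

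$$C\varepsilon^{n/\beta}\delta=C\varepsilon^{d},\qquad d=\frac n{1+\alpha}+\frac1{2+\alpha}.$$

If $N\le c\varepsilon^{-d}$, the error of any list of $N$ controls therefore exceeds $\varepsilon$ on a set of measure at least $\frac16$. Thus $e_1(N)\ge\varepsilon/6$.

*Second example.* Take $f=u$ and $h=k-\frac12|u|^2$, with

$$k(t,x)=-a\,\Psi\Big(\frac{x}{1+t}\Big)^\beta,\qquad g(x)=\tfrac14|x|^2\chi(x).$$

Here $a\ge4$ will be fixed in terms of $n$, and $0\le\chi\le1$ is a smooth cutoff equal to $1$ for $|x|\le2\sqrt n$. We take $M$ larger than the bounds on the data and larger than $\sqrt n(1+\sqrt a)$.

Let $V_0(t,x)=|x|^2/(2+2t)$, and along a trajectory put $y(r)=x(r)/(1+r)$. Since $dV_0/dr=y\cdot u-\frac12|y|^2$ and $u-y=(1+r)\dot y$, we have

$$w^u(t,x)\le V_0(t,x)-\int_t^1\Big(a\Psi(y)^\beta+\tfrac12(1+r)^2|\dot y|^2\Big)dr,\tag{4.3}$$

with equality if $|y(1)|\le\sqrt n$.

Put $\varepsilon=\delta^{(3+\alpha)/2}$, and let $(t,x)\in\Omega$ with $t\le\frac12$. Move $y$ at constant speed to a nearest lattice point in time $a^{-1/2}\delta^{(1-\alpha)/2}$, and keep it there. This control is admissible, and it shows that

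$$V(t,x)\ge V_0(t,x)-C_1\sqrt a\,\varepsilon,\qquad C_1=C_1(n).$$

By (4.3), every $\varepsilon$-optimal trajectory from $(t,x)$ satisfies

$$\int_t^1\Psi(y)^\beta\,dr\le\eta:=(C_1+1)\,a^{-1/2}\varepsilon .$$

Since $\varepsilon\le\delta^\beta$, we can fix $a=a(n)$ so that $\eta\le(c_0\delta)^\beta$.

The curves $y$ belonging to one control have the form $y_0+z/(1+r)$. The set of $(t,y)\in[0,\frac12]^{n+1}$ with $\Psi(y)\ge\delta/2$ has measure at least $2^{-n}/3$. By Lemma 7, one control is $\varepsilon$-optimal on a part of it of measure at most

$$C\varepsilon^{n/\beta}\delta^{(1-\alpha)/2}=C\varepsilon^{d_\alpha}.$$

The map $(t,y)\mapsto(t,(1+t)y)$ carries this set into $\Omega$ and does not decrease measure. Hence $e_1(N)\ge c\varepsilon$ whenever $N\le c\varepsilon^{-d_\alpha}$.

In both examples, given $N$, we choose the largest permitted $\delta$. When $\alpha=0$ we also mollify $h$ slightly in $x$. This preserves the bounds on the data, and a uniform change in $h$ changes $e_1(N)$ by at most twice its size. We arrive at the following statement.

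**THEOREM 8.** *Let $0\le\alpha\le1$. There are $M,c>0$, depending only on $n$ and $\alpha$, such that for every $N\ge1$ the following hold.*

(i) *Some autonomous problem satisfying* (L), *whose data have continuous $x$-derivatives that are $\alpha$-Hölder with constant $M$, has*

$$e_1(N)\ge cN^{-1/d},\qquad d=\frac n{1+\alpha}+\frac1{2+\alpha}.$$

(ii) *Some problem satisfying* (Q$_\alpha$) *has $e_1(N)\ge cN^{-1/d_\alpha}$.* $\square$

For $\alpha=0$, part (i) has $d=n+\frac12$. Thus Theorem 3 is sharp up to a constant for $q<\infty$, and up to the logarithm for $q=\infty$. By part (ii), Theorem 6 is sharp up to a constant in every $L^q$.

The problems in Theorem 8 depend on $N$. The exponent $n+\frac12$ is also attained by a single problem of the kind considered in [2].

PROPOSITION 9. *There is an autonomous problem with $C^1$ data satisfying* (L) *such that, for all large $N$,*

$$e_1(N)\ge cN^{-2/(2n+1)}(\log N)^{-2n-3}.$$

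PROOF. Choose cubes $Q_j$ of side $\ell_j=j^{-2}/6$ whose concentric triples $3Q_j$ are disjoint and lie in $[0,1]^n$. Let $0\le\chi_j\le1$ be smooth, equal to $1$ on $2Q_j$, and supported in $3Q_j$, with $|\nabla\chi_j|\le Cj^2$. Let $\Psi_j$ be the function $\Psi$ for $\delta=\delta_j=2^{-j}$. In (4.2) replace $h$ by

$$h=-\sum_{j\ge1}j^{-1}\chi_j\,(\Psi_j^2+\delta_j^4)^{1/2}.$$

The terms are smooth, have disjoint supports, and have $C^1$ norms $O(1/j)$. Hence $h$ is $C^1$ with bounded gradient.

Let $j$ be large and $(t,x)\in[0,\frac12]\times Q_j$. As before, $V(t,x)\ge-C\delta_j^2/j$. A $(\delta_j^2/j)$-optimal trajectory therefore has $\int_t^1\chi_j\Psi_j\,dr\le C\delta_j^2$.

Such a trajectory stays in $2Q_j$. Otherwise some coordinate $x_i$ would change by at least $\ell_j/2$ before the first exit, at speed at most $2R_0$. Up to the exit time we would then have

$$\int\Psi_j\,dr\ge\frac{\delta_j}{2R_0}\int\Big|\sin\frac{\pi x_i}{\delta_j}\Big|\,|\dot x_i|\,dr\ge c\,\delta_j\ell_j,$$

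which is impossible for large $j$.

So Lemma 7 applies with $\beta=1$ and $\eta=C\delta_j^2$. The subset of $[0,\frac12]\times Q_j$ where $\Psi_j\ge\delta_j/2$ has measure at least $\ell_j^n/4$. One control is $(\delta_j^2/j)$-optimal on a part of it of measure at most $C\delta_j^{2n+1}$. Consequently

$$N\le c\,\ell_j^n\delta_j^{-2n-1}\quad\text{implies}\quad e_1(N)\ge\frac{\ell_j^n\delta_j^2}{8j}.$$

For large $N$, the least $j$ satisfying the first inequality has $j\le C\log N$ and $\delta_j^2\ge c\,j^{-2}N^{-2/(2n+1)}$. The proposition follows. $\square$

REMARK. Three questions are not settled here. We do not know whether the logarithm in Theorem 3 is needed, whether that theorem holds for data merely continuous in time, or what the exact exponent is for general problems with $C^{1,\alpha}$ data, $\alpha>0$. For the last, Theorem 8(i) gives only a lower bound.
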